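\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Prob}[1]{\textnormal{Pr}\left\{ #1 \right\}}

\title{A Short Proof of the Rate Gap Bound for Linear Compressive Rate Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEspecialpapernotice{(Preprint, January 2027)}

\begin{document}
\maketitle

\begin{abstract}
In compressive rate estimation, a network controller predicts the achievable rates of $N$ interfering links from $M$ superimposed random pilots. The main theorem of Schreck, Jung and Sta\'nczak bounds the prediction error of linear decoders simultaneously for all schedules of $n$ links. We derive a stronger bound from one polarization identity and the triangle inequality. The argument needs no structure of the decoder, and it removes the factor $(eN/n)^n$ from the failure probability. One correction to the original statement is unavoidable. It assumes concentration of the pilot matrix, whereas its proof uses concentration of the pilot matrix combined with the decoder, and we show that the statement is false when read literally. We prove it in full under the hypothesis that its proof uses, and under the literal hypothesis with an explicit bias term. The same argument gives a rate gap of order $1/\sqrt M$ for the matched filter and for the rescaled pseudo inverse.
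\end{abstract}

\section{Introduction}
\label{sec:intro}

Device-to-device (D2D) links can reuse the spectrum of a cellular network as long as the interference they cause is kept under control. To decide which links may be active together, a controller has to predict their rates under many candidate schedules. With $N$ links these rates depend on $N^2$ channel coefficients, which are expensive to measure and report one at a time.

Schreck, Jung and Sta\'nczak \cite{SJS} proposed to let all transmitters send short random pilot sequences at once, and to estimate the rates from the superpositions. For an $\ell_1$ decoder they deduced an error bound from known compressed sensing theorems. Their main result, \cite[Theorem~3]{SJS}, concerns linear decoders and is the subject of this paper.\footnote{All statements about \cite{SJS}, including the numbering, refer to the arXiv preprint of April 2015.} Its proof, the only one we know of, passes through three lemmas. The first reduces the rate gap to the $\ell_1$ error of the channel gains. The second separates two dependent random variables by conditioning. The third bounds the $\ell_1$ error for one schedule, using a coordinatewise expansion, H\"older's inequality, two applications of the second lemma, a matrix square root, polarization and an isotropy assumption. Union bounds over the users and over all schedules complete the proof.

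Linear estimation from random projections has a longer history. Davenport et al.\ \cite{DWB,DBWB} estimate inner products from compressed measurements, using the fact that a map which nearly preserves norms also nearly preserves inner products. The matched filter and the rescaled pseudo inverse both appear as estimators in \cite{DBWB}. In \cite[Section~3]{RSV}, Rauhut, Schnass and Vandergheynst analyze thresholding by combining an inner product estimate with a union bound over coordinates.

\subsection{Our Contribution}

We give a short proof of a stronger form of the bound. It rests on two observations.
\begin{itemize}
\item \emph{A rate depends on the channel only through two seminorms.} Decoding error and noise are therefore both handled by the triangle inequality, and individual channel gains never have to be compared.
\item \emph{The random part does not involve the schedule.} One event, which controls at most $N^2$ decoded coefficients, serves all schedules at once. No conditioning and no enumeration of schedules is needed.
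\end{itemize}
The complete argument is in Sections~\ref{proof:lemma} and~\ref{proof:main} and quotes no external result. From \cite{SJS} we keep the splitting of the rate into two logarithms and the idea of polarizing, for which we use the textbook identity over cube roots of unity. The union bound over coordinates is as in \cite{RSV}.

The theorem cannot be proved exactly as printed, because its hypotheses allow biased decoders for which the conclusion fails. Section~\ref{sec:tail} identifies the hypothesis that the original proof uses, and Section~\ref{sec:examples} gives counterexamples to the literal statement.

\subsection{Notation}

We write $\vec X^H$ for the conjugate transpose of $\vec X$ and $s_{\max}(\vec X)$ for its largest singular value. The $j$th entry of $\vec x$ is $x_j$ or $[\vec x]_j$, the standard basis vectors are $\vec e_j$, and $\vec I$ is the identity. Logarithms are natural.

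\section{System Model}
\label{sec:model}

The links are indexed by $\set N=\{1,\dots,N\}$. Transmitter $j$ has power $p_j\in[0,P]$, where $P>0$. The fixed vector $\vec h_i\in\Complex^N\setminus\{\vec 0\}$ lists the channel coefficients seen by receiver $i$, and $\vec H=(\vec h_1,\dots,\vec h_N)$. As in the analysis of \cite{SJS}, the receiver noise power is normalized to one. If the links in $\set S\subseteq\set N$ are scheduled and receiver $i\in\set S$ has channel vector $\vec x$, its rate is
\begin{equation}\label{eq:rate}
r_i(\vec x,\set S)=\log\left(1+\frac{p_i|x_i|^2}{1+\sum_{j\in\set S\setminus\{i\}}p_j|x_j|^2}\right).
\end{equation}

\section{Rate Estimation from Compressed Measurements}
\label{sec:estimation}

\subsection{Measurements and Linear Decoders}

The pilot sequences are the columns of a random matrix $\vec\Phi\in\Complex^{M\times N}$. The controller receives $\vec z_i=\vec\Phi\vec h_i+\vec\mu_i$, where $\vec\mu_i$ accounts for measurement and quantization errors. A linear decoder is a matrix $\vec\Psi\in\Complex^{N\times M}$, which may depend on $\vec\Phi$. Its \emph{rate gap} is
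\begin{equation*}
\Delta_i(\set S)=\bigl|r_i(\vec\Psi\vec z_i,\set S)-r_i(\vec h_i,\set S)\bigr|,\qquad i\in\set S.
\end{equation*}
Put $\bar{\vec h}_i=\vec h_i/\|\vec h_i\|_2$ and $\bar{\vec\mu}_i=\vec\mu_i/\|\vec h_i\|_2$. The noise enters the bounds through
\begin{equation*}
R_i=\|\vec\Psi\bar{\vec\mu}_i\|_2\left(\|\vec\Psi\bar{\vec\mu}_i\|_2+2\|\vec\Psi\vec\Phi\bar{\vec h}_i\|_2\right).
\end{equation*}
No independence between $\vec\Phi$, $\vec\Psi$ and the noise is assumed.

\subsection{Problem Statement}

Let $1\le n\le N$ and $\Lambda=(eN/n)^n$. The conclusion of \cite[Theorem~3]{SJS} is that, for all $\varepsilon,u_0,\rho_0\ge0$,
\begin{multline}\label{eq:target}
\Prob{\exists\,\set S,\ |\set S|=n,\ \exists\, i\in\set S:\ \Delta_i(\set S)>2P\|\vec h_i\|_2^2\bigl(4\sqrt n(1+u_0)\varepsilon+\rho_0\bigr)}\\
\le 4n^2\Lambda e^{-\gamma(\varepsilon)}+\Lambda\,\Prob{s_{\max}(\vec\Psi\vec\Phi)>u_0}+\Lambda\max_{i\in\set N}\Prob{R_i>\rho_0}.
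\end{multline}
It is asserted for $\vec\Psi=\vec\Phi^H\vec A$ with $\vec A$ positive semi-definite, provided that every fixed $\vec a\in\Complex^N$ satisfies
\begin{equation}\label{eq:conc}
\Prob{\bigl|\|\vec\Phi\vec a\|_2^2-\|\vec a\|_2^2\bigr|>\varepsilon\|\vec a\|_2^2}\le c_0e^{-\gamma(\varepsilon)}.
\end{equation}
Our goal is inequality \eqref{eq:target}, with these constants.

\section{Rate Gap Analysis}
\label{sec:analysis}

\subsection{Tail Estimates}
\label{sec:tail}

For an arbitrary decoder, define
\begin{equation*}
\tau(\varepsilon)=\sup_{\vec a\in\Complex^N}\Prob{\bigl|\vec a^H(\vec\Psi\vec\Phi-\vec I)\vec a\bigr|>\varepsilon\|\vec a\|_2^2}.
\end{equation*}

\begin{assumption}\label{ass:conc}
For all $\varepsilon\ge0$ we have $\tau(\varepsilon)\le c_0e^{-\gamma(\varepsilon)}$.
\end{assumption}

For the matched filter $\vec\Psi=\vec\Phi^H$, this is exactly \eqref{eq:conc}. For $\vec\Psi=\vec\Phi^H\vec A$, it is \eqref{eq:conc} with $\vec B=\vec A^{1/2}\vec\Phi$ in place of $\vec\Phi$. The proof of \cite[Lemma~3]{SJS} applies the concentration inequality to this matrix $\vec B$. Thus Assumption~\ref{ass:conc} is the hypothesis on which the original proof relies.

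The constant $c_0$ also calls for a comment, since it is absent from \eqref{eq:target}. Replacing $(c_0,\gamma)$ by $(e^tc_0,\gamma+t)$ leaves the hypothesis unchanged but makes the first term of \eqref{eq:target} arbitrarily small. Some normalization is therefore implicit. The value used in \cite{SJS} is $c_0=2$, and we track the dependence on $c_0$ in general.

\subsection{Preliminary Result}

The only probabilistic estimate we need concerns a single decoded coefficient.

\begin{lemma}\label{lem:entry}
For every fixed unit vector $\vec v\in\Complex^N$, every $j\in\set N$ and every $\varepsilon\ge0$,
\[
\Prob{\bigl|[\vec\Psi\vec\Phi\vec v-\vec v]_j\bigr|>2\varepsilon}\le3\tau(\varepsilon).
\]
\end{lemma}

See Section~\ref{proof:lemma} for the proof.

\subsection{Linear Rate Estimation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\vec\Psi$ be any linear decoder, let $1\le n\le N$ and put $K=N^{\min\{n,2\}}$. For all fixed channels $\vec H$ and all $\varepsilon,u_0,\rho_0\ge0$,
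\begin{multline}\label{eq:main}
\Prob{\exists\,\set S,\ |\set S|\le n,\ \exists\, i\in\set S:\ \Delta_i(\set S)>2P\|\vec h_i\|_2^2\bigl(2\sqrt n(1+u_0)\varepsilon+\rho_0\bigr)}\\
\le 3K\tau(\varepsilon)+\Prob{s_{\max}(\vec\Psi\vec\Phi)>u_0}+\sum_{i\in\set N}\Prob{R_i>\rho_0}.
\end{multline}
In particular, Assumption~\ref{ass:conc} implies \eqref{eq:target} with its first term multiplied by $3c_0/(4e)$. Hence it implies \eqref{eq:target} itself whenever $c_0\le4e/3$, which includes $c_0=2$.
\end{theorem}

We prove the theorem in Section~\ref{proof:main}. Compared with \eqref{eq:target}, the coefficient of $\varepsilon$ is halved, and the three prefactors $4n^2\Lambda$, $\Lambda$, $\Lambda$ become at most $3c_0N^2$, $1$, $N$. If only the literal hypothesis \eqref{eq:conc} is available, the distance of $\vec A$ from the identity appears as a bias.

\begin{corollary}\label{cor:literal}
Let $\vec\Phi$ satisfy \eqref{eq:conc} with $c_0\le4e/3$, and let $\vec\Psi=\vec\Phi^H\vec A$ with $s_{\max}(\vec A-\vec I)\le\alpha$. Then \eqref{eq:target} holds with $4\sqrt n(1+u_0)\varepsilon$ replaced by $2\sqrt n(1+u_0)\bigl(\varepsilon+\alpha(1+\varepsilon)\bigr)$. In particular, it holds unchanged if $\alpha\le\varepsilon/(1+\varepsilon)$.
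\end{corollary}

The proof is in Section~\ref{proof:literal}. Section~\ref{sec:examples} shows that the last condition is sharp up to a constant factor for small $\varepsilon$.

The factor $1+u_0$ in these bounds is large under strong compression. Indeed, $\vec\Psi\vec\Phi$ has rank at most $M$, so if its diagonal entries are within $1/2$ of one, then $N/2\le|\operatorname{tr}(\vec\Psi\vec\Phi)|\le Ms_{\max}(\vec\Psi\vec\Phi)$. Changing the last step of our proof removes this factor. We then obtain the $1/\sqrt M$ law announced in \cite{SJS}, for two unbiased decoders. Write $\vec\Phi^+=\vec\Phi^H(\vec\Phi\vec\Phi^H)^{-1}$.

\begin{theorem}\label{thm:scaling}
Let $\vec\Phi$ have i.i.d.\ $\set{CN}(0,1/M)$ entries, and let $\vec\Psi=\vec\Phi^H$ or $\vec\Psi=\frac NM\vec\Phi^+$. Let $\delta\in(0,1)$ and $L=\log(6N^2/\delta)$, and assume $4L<M<N$. For any fixed $\vec H$, with probability at least $1-\delta$,
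\[
\Delta_i(\set S)\le8\|\vec h_i\|_2\sqrt{\frac{P|\set S|L}{M}}+2\sqrt P\,\|\vec\Psi\vec\mu_i\|_2\qquad\text{for all }\set S\subseteq\set N\text{ and }i\in\set S.
\]
\end{theorem}

Section~\ref{proof:scaling} contains the proof.

\section{Counterexamples}
\label{sec:examples}

We show that \eqref{eq:conc} alone does not imply \eqref{eq:target}. In both examples $\vec H=\vec I$, $p_j=P=1$, $\vec\mu_i=\vec0$, $n=1$, $u_0=1$ and $\rho_0=0$, and the matrix $\vec G=\vec\Psi\vec\Phi$ satisfies $s_{\max}(\vec G)\le1$. Inequality \eqref{eq:target} then reads
\begin{equation}\label{eq:special}
\Prob{\exists\, i:\ \log\frac{2}{1+|G_{ii}|^2}>16\varepsilon}\le4eNe^{-\gamma(\varepsilon)}.
\end{equation}

\emph{The pseudo inverse.} Let $\vec\Phi$ have i.i.d.\ $\set{CN}(0,1/M)$ entries, let $N=2M$, and take $\vec A=(\vec\Phi\vec\Phi^H)^{-1}$. Then $\vec\Psi=\vec\Phi^+$ is the decoder of \cite[Corollary~2]{SJS}. The matrix $\vec G$ is an orthogonal projector with trace $M$, so $0\le G_{ii}\le1/2$ for some $i$. As $\log(8/5)>2/5$, the left side of \eqref{eq:special} equals one for $\varepsilon=1/40$. By \eqref{eq:gauss} below, \eqref{eq:conc} holds with $c_0=2$ and $\gamma(1/40)=M/6400$. The right side of \eqref{eq:special} therefore tends to zero as $M\to\infty$.

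The same example refutes \cite[Corollary~2]{SJS}. Take $\vec h_i=g_i\vec e_i$, with $g_i\sim\set{CN}(0,1)$ independent of $\vec\Phi$. For the index $i$ found above, $|g_i|\ge1$ has probability $1/e$, and in that case the gap is at least $\log(8/5)$. The corollary, at failure probability $1/4$, would bound the gap by $O(M^{-1/2}\log M)$. The factor $N/M$ in Theorem~\ref{thm:scaling} removes this bias.

\emph{A scaled matched filter.} Let $M=N$, $\vec\Phi=\vec I$ and $\vec A=(1-\alpha)\vec I$ with $0<\alpha\le1$. Then \eqref{eq:conc} holds for every $\gamma$, while
\[
\log\frac2{1+(1-\alpha)^2}\ge\frac{1-(1-\alpha)^2}{2}\ge\frac\alpha2.
\]
So \eqref{eq:special} fails for large $\gamma$ as soon as $\alpha>32\varepsilon$.

\section{Conclusion}

The rate gap bound for linear decoders follows from an estimate for single coefficients and the triangle inequality. Arguing in this order shortens the proof, covers all linear decoders and avoids paying for the number of schedules. It also shows that the matrix which has to concentrate around the identity is $\vec\Psi\vec\Phi$.

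Like the original result, our bounds are uniform over schedules but concern channels that are fixed before the pilots are drawn. For other pilot ensembles or decoders, it remains to estimate the three terms on the right of \eqref{eq:main}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:entry}}
\label{proof:lemma}

\begin{IEEEproof}
Put $\vec E=\vec\Psi\vec\Phi-\vec I$ and $\vec a_\omega=\vec v+\omega\vec e_j$, where $\omega$ runs over the three cube roots of unity. Expanding and using $\sum_\omega\omega=\sum_\omega\omega^2=0$ gives
\[
\sum_\omega\omega\,\vec a_\omega^H\vec E\vec a_\omega=3[\vec E\vec v]_j,\qquad\sum_\omega\|\vec a_\omega\|_2^2=6.
\]
Outside an event of probability at most $3\tau(\varepsilon)$, all three vectors satisfy $|\vec a_\omega^H\vec E\vec a_\omega|\le\varepsilon\|\vec a_\omega\|_2^2$, and then $3|[\vec E\vec v]_j|\le6\varepsilon$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
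\label{proof:main}

\begin{IEEEproof}
For $\set T\subseteq\set N$ consider the seminorm $\|\vec x\|_{\set T}=\bigl(\sum_{j\in\set T}p_j|x_j|^2/P\bigr)^{1/2}$. It is at most $\|\vec x\|_2$ and at most $\sqrt{|\set T|}\max_{j\in\set T}|x_j|$. The rate \eqref{eq:rate} becomes
\begin{equation}\label{eq:split}
r_i(\vec x,\set S)=\log\bigl(1+P\|\vec x\|_{\set S}^2\bigr)-\log\bigl(1+P\|\vec x\|_{\set S\setminus\{i\}}^2\bigr).
\end{equation}

There are $K$ ordered pairs $(i,j)$ whose members lie in a common schedule of size at most $n$. By Lemma~\ref{lem:entry} and the union bound, outside an event whose probability is at most the right side of \eqref{eq:main}, all these pairs satisfy
\[
\bigl|[\vec\Psi\vec\Phi\bar{\vec h}_i-\bar{\vec h}_i]_j\bigr|\le2\varepsilon,\qquad s_{\max}(\vec\Psi\vec\Phi)\le u_0,\qquad R_i\le\rho_0.
\]
Suppose that these inequalities hold, and let $i\in\set S$ with $|\set S|\le n$. Put $\vec v=\bar{\vec h}_i$, $\vec b=\vec\Psi\vec\Phi\vec v$ and $\vec w=\vec\Psi\bar{\vec\mu}_i$, so that $\vec\Psi\vec z_i=\|\vec h_i\|_2(\vec b+\vec w)$. By the triangle inequality, every seminorm satisfies $\bigl|\|\vec x\|^2-\|\vec y\|^2\bigr|\le\|\vec x-\vec y\|(\|\vec x\|+\|\vec y\|)$. Passing from $\vec v$ to $\vec b$ and then to $\vec b+\vec w$, we get for every $\set T\subseteq\set S$
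\begin{align*}
\bigl|\|\vec b+\vec w\|_{\set T}^2-\|\vec v\|_{\set T}^2\bigr|
&\le\|\vec b-\vec v\|_{\set T}\bigl(1+\|\vec b\|_2\bigr)+\|\vec w\|_2\bigl(\|\vec w\|_2+2\|\vec b\|_2\bigr)\\
&\le2\sqrt n\,\varepsilon(1+u_0)+\rho_0.
\end{align*}
The function $\log(1+t)$ is $1$-Lipschitz for $t\ge0$. Hence, when $\vec h_i$ is replaced by $\vec\Psi\vec z_i$, each of the two logarithms in \eqref{eq:split} changes by at most $P\|\vec h_i\|_2^2$ times this bound. This proves \eqref{eq:main}.

To compare with \eqref{eq:target}, note that its event is contained in that of \eqref{eq:main}. Since $(eN/n)^n$ increases with $n$ on $[1,N]$, we have $\Lambda\ge eN$, and also $n^2\Lambda\ge e^2N^2$ if $n\ge2$. Thus $N\le\Lambda$ and $3c_0K\le\frac{3c_0}{4e}\,4n^2\Lambda$, and the last assertion follows term by term.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:literal}}
\label{proof:literal}

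\begin{IEEEproof}
Put $\varepsilon'=\varepsilon+\alpha(1+\varepsilon)$. Outside the event in \eqref{eq:conc},
\[
\bigl|\vec a^H(\vec\Phi^H\vec A\vec\Phi-\vec I)\vec a\bigr|\le\bigl|\|\vec\Phi\vec a\|_2^2-\|\vec a\|_2^2\bigr|+\alpha\|\vec\Phi\vec a\|_2^2\le\varepsilon'\|\vec a\|_2^2.
\]
So $\tau(\varepsilon')\le c_0e^{-\gamma(\varepsilon)}$. Apply \eqref{eq:main} with $\varepsilon'$ and compare the prefactors as above. If $\alpha\le\varepsilon/(1+\varepsilon)$, then $\varepsilon'\le2\varepsilon$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:scaling}}
\label{proof:scaling}

We use two standard tail bounds. Let $X$ be either a $\chi^2_{2M}$ variable divided by $2M$, or $N/M$ times the squared norm of the first $2M$ coordinates of a uniform unit vector in $\mathbb R^{2N}$, where $M<N$. Then $\Prob{X\le\beta}$ for $0<\beta<1$, and $\Prob{X\ge\beta}$ for $\beta>1$, are at most $\exp\bigl(M(1-\beta+\log\beta)\bigr)$. The first case is the Chernoff bound and the second is \cite[Lemma~2.2]{DG}.

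\begin{IEEEproof}
Let $\vec a$ be a unit vector. By unitary invariance, $\vec a^H\vec\Psi\vec\Phi\vec a$ has the first of these two laws if $\vec\Psi=\vec\Phi^H$. It has the second if $\vec\Psi=\frac NM\vec\Phi^+$, because $\vec\Phi^+\vec\Phi$ projects onto a uniformly distributed $M$-dimensional subspace of $\Complex^N$. Since $t-\log(1+t)\ge t^2/4$ for $|t|<1$, both decoders satisfy
\begin{equation}\label{eq:gauss}
\tau(\varepsilon)\le2e^{-M\varepsilon^2/4},\qquad0<\varepsilon<1.
\end{equation}
Take $\varepsilon=2\sqrt{L/M}<1$. By Lemma~\ref{lem:entry}, outside an event of probability at most $6N^2e^{-L}=\delta$, we have $|[\vec\Psi\vec\Phi\vec h_i-\vec h_i]_j|\le2\varepsilon\|\vec h_i\|_2$ for all $i,j$. The function $t\mapsto\log(1+Pt^2)$ is $\sqrt P$-Lipschitz, so \eqref{eq:split} gives
\[
\Delta_i(\set S)\le2\sqrt P\,\|\vec\Psi\vec z_i-\vec h_i\|_{\set S}\le2\sqrt P\left(2\varepsilon\sqrt{|\set S|}\,\|\vec h_i\|_2+\|\vec\Psi\vec\mu_i\|_2\right).
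\]
Substituting the value of $\varepsilon$ completes the proof.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{SJS}
J.~Schreck, P.~Jung, and S.~Sta\'nczak, ``Compressive rate estimation with applications to device-to-device communications,'' arXiv:1504.07365, Apr. 2015.

\bibitem{DWB}
M.~A. Davenport, M.~B. Wakin, and R.~G. Baraniuk, ``Detection and estimation with compressive measurements,'' Dept. of ECE, Rice University, Tech. Rep., 2006.

\bibitem{DBWB}
M.~A. Davenport, P.~T. Boufounos, M.~B. Wakin, and R.~G. Baraniuk, ``Signal processing with compressive measurements,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, no.~2, pp. 445--460, 2010.

\bibitem{RSV}
H.~Rauhut, K.~Schnass, and P.~Vandergheynst, ``Compressed sensing and redundant dictionaries,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp. 2210--2219, 2008, arXiv:math/0701131.

\bibitem{DG}
S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures \& Algorithms}, vol.~22, no.~1, pp. 60--65, 2003.

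\end{thebibliography}

\end{document}
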